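# Worst-Case Parallel Speedup of Plug-and-Play CT Reconstruction using Multi-Agent Consensus Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MACE-PnP algorithm divides the views of a CT scan among $N$ nodes and applies a denoiser to the average of their states. Its reconstruction does not depend on $N$, but its running time may. We bound the number of iterations needed to halve the error, in the worst case over firmly non-expansive denoisers. We assume exact proximal agents, a fixed Mann parameter, and quadratic data terms whose sum is strongly convex. If the nodes hold on average $m$ measurements of $n$ unknowns, then for every geometry and every choice of parameters some denoiser forces $\Omega((n/m)^{2/3})$ iterations. In terms of a condition number $\kappa$, the best worst-case count is of order $\kappa^{2/3}$, compared with $\kappa^{1/2}$ for the serial algorithm. We then treat an idealized parallel-beam scanner with resolution $M$ and $N_\theta\ge M$ equally spaced views. For this model, interleaved view subsets are optimal up to a constant and give linear speedup precisely for $N=O(N_\theta/M^{1/4})$. Contiguous subsets lose linear speedup near $N=\sqrt M$, up to a logarithm. We also show that, slightly outside the firmly non-expansive class, distributing a convergent serial reconstruction can make it diverge. Finally, restarting from time averages restores the $\kappa^{1/2}$ bound for all firmly non-expansive denoisers.

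## I. INTRODUCTION

Plug-and-play (PnP) reconstruction replaces the prior model of an inverse problem by a denoiser [2], [3]. Sridhar, Wang, Buzzard and Bouman [1] gave a distributed version for CT, called MACE-PnP. Each node stores a sparse subset of the views, and a single denoiser acts on the average of the nodes' states. They proved that the equilibrium is that of serial PnP, and that the iteration converges whenever the denoiser is firmly non-expansive.

In their experiments the views are interleaved among the nodes, and the speedup is close to linear up to 16 nodes. They conjecture that the strong regularization supplied by the denoiser is responsible. Their theory gives no rate for MACE-PnP and does not distinguish one partition of the views from another. This raises the question studied here. *For the denoisers that the theory allows, how many nodes can MACE-PnP use efficiently, and how should the views be divided among them?*

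MACE-PnP is a Douglas–Rachford iteration, and the usual rate bounds for that method need strong monotonicity of one of its two operators. Giselsson [4] obtained tight bounds of order $\kappa^{1/2}$ when one operator is cocoercive and either is strongly monotone. Ryu et al. [5] treated serial PnP with a strongly convex data term. The $\kappa^{1/2}$ rate of FedSplit [6] assumes that every local cost is strongly convex. These hypotheses fail here, since sparse-view Hessians are singular and the denoiser need not contract.

Rates under other hypotheses are known for minimization problems [7], [8], and strong convexity of the average alone is the subject of [9]. A denoiser, however, need not be the proximal map of any cost. Common denoisers have non-symmetric Jacobians [10], and networks trained to be firmly non-expansive are resolvents of general monotone operators [11]. Sun et al. [12] analyze an incremental PnP method for many data blocks, and Gavaskar et al. [13] show that serial PnP can diverge with a non-symmetric kernel denoiser. We know of no earlier sharp bound on the cost of distributing the data under such denoisers.

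In this paper, we show that this cost is governed by one explicit matrix function of the local Hessians. For an arbitrary system matrix and partition, its smallest eigenvalue gives an upper bound on the iteration count and its second smallest gives a lower bound. The exponent $2/3$ follows from these bounds, as does a worst-case form of the conjecture in [1]. For the Radon transform on a disk, we determine the order of the speedup with interleaved views for every $N$ dividing the number of views.

Several tools come from earlier work. Treating a splitting method as a linear system in feedback with a monotone map follows [14]. Rotations appear in the tightness examples of [4], and the passage to a second eigenvalue is modeled on the theory of real stability radii [15]. The CT model uses the ridge polynomials of Logan and Shepp [16], on which Hamaker and Solmon's analysis of sequential projection methods also draws [17]. We use Dolph's Chebyshev window [18], and restarting from an average is a standard device for primal–dual methods [19].

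All results concern exact proximal agents and quadratic data terms, so they do not cover the partial updates of [1]. The lower bounds are worst-case statements. The denoisers that attain them are linear and in general non-symmetric, and we make no claim that a proximal map or a particular practical denoiser is equally slow.

## II. MACE-PNP WITH FIRMLY NON-EXPANSIVE DENOISERS

### A. Distributed Plug-and-Play Reconstruction

Let $x\in\mathbb R^n$, $n\ge2$, be the image, and let $J_1,\dots,J_N$ partition the $N_\theta$ views. Node $i$ has the data term and agent

$$
f_i(x)=\frac12\sum_{\ell\in J_i}\|y_\ell-A_\ell x\|_{\Lambda_\ell}^2,\qquad
F_i(v)=\operatorname*{argmin}_x\Big\{f_i(x)+\frac{\|x-v\|^2}{2N\sigma^2}\Big\}.
$$

We assume that $f=\sum_i f_i$ has a positive definite Hessian. The individual Hessians may be singular.

A state is a stack $\mathbf w=(w_1,\dots,w_N)$, with average $\bar w$ and norm $|\mathbf w|^2=\frac1N\sum_i\|w_i\|^2$. For a denoiser $H:\mathbb R^n\to\mathbb R^n$, put $\mathbf F(\mathbf v)=(F_i(v_i))_i$ and $\mathbf G_H(\mathbf w)=(H\bar w,\dots,H\bar w)$. The MACE-PnP iteration of [1, Sec. III] is

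$$
\mathbf w^{(k+1)}=(1-\rho)\mathbf w^{(k)}+\rho\,(2\mathbf F-\mathbf I)(2\mathbf G_H-\mathbf I)\mathbf w^{(k)},\qquad 0<\rho<1. \tag{1}
$$

Its output is $H\bar w^{(k)}$, and $N=1$ gives serial PnP. The fixed points are described by

$$
x^*=H\big(x^*-\sigma^2\nabla f(x^*)\big),\qquad w_i^*=x^*-N\sigma^2\nabla f_i(x^*). \tag{2}
$$

For $\nu\ge0$, let $\mathcal D_\nu$ be the class of denoisers, linear or not, that satisfy

$$
\langle Hu-Hv,u-v\rangle\ge(1+\nu)\|Hu-Hv\|^2\qquad\text{for all }u,v.
$$

Thus $\mathcal D_0$ is the firmly non-expansive class, and $\nu$ measures the strength of the regularization. For $H\in\mathcal D_\nu$ the operator $H^{-1}-I$ is maximal monotone. Its sum with $\sigma^2\nabla f$ is maximal and strongly monotone, so (2) has exactly one solution [20].

### B. Worst-Case Iteration Count

Let $K$ be the least integer $k\ge1$ such that

$$
|\mathbf w^{(k)}-\mathbf w^*|\le\tfrac12|\mathbf w^{(0)}-\mathbf w^*|
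$$

for all data, all initial states and all $H\in\mathcal D_\nu$. Throughout, $c>0$ denotes an absolute constant and $C$ a constant depending only on $\rho$. The symbol $\asymp$ hides constants of these two kinds.

Define

$$
Q_i=N\sigma^2\nabla^2f_i,\qquad \eta=\max_i\|Q_i\|,\qquad g=\lambda_1(\sigma^2\nabla^2f),
$$

where $\lambda_1\le\lambda_2\le\cdots$ denote eigenvalues. The partition enters through

$$
S(\omega)=\frac1N\sum_{i=1}^NQ_i(I+\omega^2Q_i^2)^{-1},\qquad
\Gamma_j=\min_{0\le\omega\le1}\big\{\omega^2+\lambda_j(S(\omega))\big\}. \tag{3}
$$

Intuitively, $S(\omega)$ is the damping that the data apply to an error oscillating at frequency $\omega$, while the Mann step contributes $\omega^2$. At $\omega=0$ we have $S(0)=\sigma^2\nabla^2f$, whatever the partition. At $\omega>0$ a node contributes at most $1/(2\omega)$ in each direction that it measures, and nothing in the other directions. A non-symmetric denoiser can drive the error at the frequency where the total damping is weakest.

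**Theorem II.1.** *For every system matrix and partition as above, and all $\sigma>0$, $\rho\in(0,1)$ and $\nu\ge0$,*

$$
\max\Big\{\frac{1+\eta}{4},\ \frac1{64(\nu+\Gamma_2)}\Big\}\ \le\ K\ \le\ C\Big(1+\eta+\frac1{\nu+\Gamma_1}\Big).
$$

*Proof.* The upper bound is proved in Appendix A and the lower bound in Appendix B. ∎

The theorem determines the order of $K$ whenever $\Gamma_1$ and $\Gamma_2$ are comparable. The term involving $\Gamma_2$ comes from an eigenvalue of (1) whose mode is present in the output image. It therefore describes an asymptotic rate, and is not a transient effect.

### C. The Two-Thirds Law

Define the condition number and the fraction of the image seen by an average node by

$$
\kappa=\frac{\eta}{g}=\frac{N\max_i\|\nabla^2f_i\|}{\lambda_1(\nabla^2f)},\qquad
\tau=\frac1{n-1}\cdot\frac1N\sum_{i=1}^N\operatorname{rank}Q_i .
$$

Neither depends on $\sigma$. If the nodes hold $m$ measurements on average, then $\tau\le m/(n-1)$.

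**Theorem II.2.** *Under the assumptions of Theorem II.1,*

$$
\frac{1}{96(\nu+\tau^{2/3})}\ \le\ K\ \le\ C\Big(1+\eta+\frac1g+\frac{\eta}{\sqrt g}\Big).
$$

*In particular, choosing $\sigma$ so that $\eta=\kappa^{1/3}$ gives $K\le C\kappa^{2/3}$.*

*Proof.* See Appendices A and B. ∎

Section IV shows that the exponent $2/3$ cannot be improved in either bound.

The lower bound holds for every $\sigma$. This matters because, for a fixed denoiser, $\sigma$ also sets the amount of regularization and is not free to be tuned. For $\nu=0$ and $m_{\rm tot}$ measurements in all, the bound reads

$$
K\ge c\,(Nn/m_{\rm tot})^{2/3}.
$$

It applies even if $\nabla^2f=I$, and even if the partition is unbalanced.

These bounds also give a worst-case form of the conjecture in [1]. If $\nu>0$, then $K\le C(1+\eta+1/\nu)$ however sparse the local views are, as one can also deduce from [4, Thm. 5.6]. Theorem II.2 supplies the converse. As $\tau\to0$, the count can stay bounded only if $\nu$ stays bounded away from zero.

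### D. Loss of Convergence

Although the equation for $x^*$ in (2) does not involve $N$, the stability of the equilibrium does. Recall that $H$ is firmly non-expansive exactly when $2H-I$ is non-expansive.

**Theorem II.3.** *Suppose that $\tau<1/8$, and put $\varepsilon=4\tau^{2/3}$. For every $\sigma>0$ and $\rho\in(0,1)$ there is a linear denoiser with*

$$
\|2H-I\|\le\frac{1+\varepsilon}{1-\varepsilon}
$$

*for which the linear part of (1) has an eigenvalue of modulus greater than one.*

*If also the spectrum of $\sigma^2\nabla^2f$ lies in $(\varepsilon,1/\varepsilon)$, then serial PnP with the same $f$, $H$, $\sigma$ and $\rho$ is a contraction. In that case MACE-PnP has a unique equilibrium, which gives the serial reconstruction, but it diverges from every initial state outside a proper affine subspace.*

*Proof.* See Appendix B. ∎

## III. MACE-PNP WITH AVERAGED RESTARTS

The slow errors behind Theorem II.2 oscillate, so they can be removed by averaging over time. Algorithm 1 does this with one extra stored image per node and no extra communication.

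**Algorithm 1: MACE-PnP with averaged restarts**

1. Choose an initial state $\mathbf w$ and a window length $W$.
2. Run (1) from $\mathbf w^{(0)}=\mathbf w$ to obtain $\mathbf w^{(1)},\dots,\mathbf w^{(W-1)}$.
3. On each node, set $w_i\leftarrow\frac1W\sum_{k=0}^{W-1}w_i^{(k)}$.
4. Return to step 2, or stop and output $H\bar w$.

**Theorem III.1.** *In the setting of Section II-A, let $H\in\mathcal D_0$ and $W\ge12(1+\eta+1/g)/\rho$. Then each cycle of Algorithm 1 at least halves $|\mathbf w-\mathbf w^*|$. For $\eta=\sqrt\kappa$, it suffices to take $W=\lceil12(1+2\sqrt\kappa)/\rho\rceil$.*

*Proof.* See Appendix A. ∎

The exponent $2/3$ is therefore a property of the iteration (1). It is not forced by the way the data are distributed.

## IV. RESULTS FOR PARALLEL-BEAM CT

### A. Model

Images are polynomials of degree less than $M$ on the unit disk, with inner product $\pi^{-1}\int xx'$. Thus $n=M(M+1)/2$, and $M\ge2$ plays the role of the resolution. The view angles are $\theta_\ell=\pi\ell/N_\theta$ for $0\le\ell<N_\theta$, where $N_\theta\ge M$.

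With $U_j$ the Chebyshev polynomials of the second kind, set

$$
u_{r,\theta}(\xi)=U_{r-1}(\xi_1\cos\theta+\xi_2\sin\theta),\qquad
A_\ell x=\big(\langle x,u_{r,\theta_\ell}\rangle\big)_{r=1}^M,\qquad \Lambda_\ell=I .
$$

The $M$ numbers $A_\ell x$ determine the Radon projection $R_{\theta_\ell}x$, and

$$
\|A_\ell x\|^2=\frac1\pi\int_{-1}^1\frac{R_{\theta_\ell}x(t)^2}{2\sqrt{1-t^2}}\,dt .
$$

So this is least-squares tomography in which each ray is weighted by the inverse of its length.

Assume that $N$ divides $N_\theta$, and put $q=N_\theta/N$. The *interleaved* partition groups the views by $\ell \bmod N$. The *contiguous* partition groups them into runs of $q$ consecutive views. Every partition into subsets of equal size has $\kappa=M$ (Appendix C).

### B. Interleaved and Contiguous View Subsets

Take $\nu=0$, and write $K^*=\min_{\sigma>0}K$.

**Theorem IV.1.** *The following hold in the model of Section IV-A.*

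*(a) Every partition into $N$ subsets satisfies*
$$
K^*\ge c\big(\sqrt M+(MN/N_\theta)^{2/3}\big).
$$

*(b) The interleaved partition satisfies*
$$
K^*\le C\big(\sqrt M+(MN/N_\theta)^{2/3}\big).
$$

*(c) Every partition into subsets of equal size satisfies*
$$
K^*\le C\big(\sqrt M+(MN)^{1/3}\big).
$$

*(d) If $2\le N\le M/(3\ln M)$, the contiguous partition satisfies*
$$
K^*\ge c\big(\sqrt M+(MN/\ln M)^{1/3}\big).
$$

*Proof.* See Appendix C. ∎

Interleaving is thus optimal among all partitions, up to a constant. In the range of (d), contiguous subsets are the worst partition into equal parts, up to a factor of order $(\ln M)^{1/3}$.

For $N=1$ the theorem gives $K^*\asymp\kappa^{1/2}$. With one view per node it gives $K^*\asymp\kappa^{2/3}\asymp\tau^{-2/3}$, which proves the sharpness claimed after Theorem II.2.

Define the speedup as in [1], with iterations in place of equits, by $N\,K^*(1)/K^*(N)$. For interleaved views,

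$$
\text{Speedup}(N)\ \asymp\ \min\big\{N,\ N^{1/3}N_\theta^{2/3}M^{-1/6}\big\}.
$$

The speedup is linear up to $N\asymp N_\theta/M^{1/4}$, and beyond that point it grows like $N^{1/3}$. For $N_\theta=M$, linear speedup ends at $N\asymp M^{3/4}$ with interleaved views. With contiguous views it ends between the orders $\sqrt M$ and $\sqrt M\ln M$.

The same threshold appears in Theorem II.3. If $\sigma^2N_\theta=\sqrt M$, the spectrum of $\sigma^2\nabla^2f$ lies in $[M^{-1/2},M^{1/2}]$. Since $\tau\le2q/M$, both parts of that theorem apply once $q<M^{1/4}/16$.

By contrast, Algorithm 1 with this $\sigma$ halves the error in $O(\sqrt M/\rho)$ iterations for every firmly non-expansive denoiser and every partition into equal parts. This includes the case of one view per node.

## APPENDIX A

Put $\gamma=2\rho$ and $\mathbf Q=\operatorname{diag}(Q_i)$. Inner products of stacks carry the factor $1/N$, and we call a stack *constant* if all its components are equal. Define the error stacks

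$$
\mathbf w_k=\mathbf w^{(k)}-\mathbf w^*,\qquad
\mathbf z_k=\mathbf G_H\mathbf w^{(k)}-\mathbf G_H\mathbf w^*,\qquad
\mathbf x_k=(\mathbf I+\mathbf Q)^{-1}(2\mathbf z_k-\mathbf w_k),
$$

and set $\mathbf p_k=\mathbf Q\mathbf x_k$ and $\mathbf d_k=\mathbf z_k-\mathbf x_k$. Each $\mathbf z_k$ is constant. Iteration (1) and the assumption $H\in\mathcal D_\nu$ give

$$
\mathbf w_{k+1}=\mathbf w_k-\gamma\mathbf d_k,\qquad
\mathbf w_k=\mathbf z_k+\mathbf d_k-\mathbf p_k,\qquad
\langle\mathbf w_k-\mathbf z_k,\mathbf z_k\rangle\ge\nu|\mathbf z_k|^2. \tag{4}
$$

The middle identity implies

$$
\langle\mathbf w_k,\mathbf d_k\rangle=\langle\mathbf p_k,\mathbf x_k\rangle+\langle\mathbf w_k-\mathbf z_k,\mathbf z_k\rangle+|\mathbf d_k|^2 .
$$

Hence

$$
|\mathbf w_k|^2-|\mathbf w_{k+1}|^2\ge2\gamma\langle\mathbf p_k,\mathbf x_k\rangle+2\gamma\nu|\mathbf z_k|^2+\gamma(2-\gamma)|\mathbf d_k|^2 .
$$

In particular, $|\mathbf w_k|$ is non-increasing. Write $R=|\mathbf w_0|$, and for a sequence of stacks write $\|\mathbf a\|_{\ell^2}^2=\sum_{k\ge0}|\mathbf a_k|^2$. Summing the last inequality and using $\mathbf Q^2\preceq\eta\mathbf Q$, we get

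$$
\sum_k\langle\mathbf Q\mathbf x_k,\mathbf x_k\rangle\le\frac{R^2}{2\gamma},\qquad
\|\mathbf p\|_{\ell^2}^2\le\frac{\eta R^2}{2\gamma},\qquad
\nu\|\mathbf z\|_{\ell^2}^2\le\frac{R^2}{2\gamma},\qquad
\|\mathbf d\|_{\ell^2}^2\le\frac{R^2}{\gamma(2-\gamma)}. \tag{5}
$$

For an integer $W\ge1$, define

$$
\hat{\mathbf a}_k=\frac1W\sum_{j=k}^{k+W-1}\mathbf a_j,\qquad \Delta\mathbf a_k=\mathbf a_{k+1}-\mathbf a_k .
$$

Then $\Delta\hat{\mathbf a}_k=(\mathbf a_{k+W}-\mathbf a_k)/W$. Consequently, for any seminorm on stacks,

$$
\|\hat{\mathbf a}\|_{\ell^2}\le\|\mathbf a\|_{\ell^2},\qquad
\|\Delta\hat{\mathbf a}\|_{\ell^2}\le\frac2W\|\mathbf a\|_{\ell^2}. \tag{6}
$$

Both proofs below use the sequence

$$
\mathbf u=\hat{\mathbf x}+\gamma^{-1}\Delta(\hat{\mathbf p}-\hat{\mathbf d}).
$$

By (4) we have $\mathbf p-\mathbf d=\mathbf z-\mathbf w$ and $\Delta\mathbf w=-\gamma\mathbf d$. Therefore $\mathbf u=\hat{\mathbf z}+\gamma^{-1}\Delta\hat{\mathbf z}$, and *every $\mathbf u_k$ is constant*. Moreover, $\mathbf w=\mathbf x+2\mathbf d-\mathbf p$ gives

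$$
\hat{\mathbf w}=\mathbf u+2\hat{\mathbf d}-\hat{\mathbf p}-\gamma^{-1}\Delta(\hat{\mathbf p}-\hat{\mathbf d}). \tag{7}
$$

**Proof of the upper bound in Theorem II.1.** Since $S(\omega)\succeq gI/(1+\eta^2)$ for $\omega\le1$, we have $\Gamma_1>0$. Take $W=\lceil\sqrt{2/\Gamma_1}\rceil$ and $\omega=1/W$. Then $\omega^2\le\Gamma_1/2$, so (3) gives $\lambda_1(S(\omega))\ge\Gamma_1/2$.

For $h\ge0$, the function $\varphi_\omega(h)=h/(1+\omega^2h^2)$ satisfies

$$
\varphi_\omega(h)\le h,\qquad h\,\varphi_\omega(h)\le\omega^{-2},\qquad \varphi_\omega(h)\le\frac1{2\omega}. \tag{8}
$$

Apply (6) to the definition of $\mathbf u$, with the seminorm $\langle\varphi_\omega(\mathbf Q)\,\cdot,\cdot\rangle^{1/2}$. Use the three bounds in (8) for $\mathbf x$, $\mathbf p=\mathbf Q\mathbf x$ and $\mathbf d$, respectively. With (5), this yields

$$
\Big(\sum_k\langle\varphi_\omega(\mathbf Q)\mathbf u_k,\mathbf u_k\rangle\Big)^{1/2}
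\le\Big(1+\frac2\gamma\Big)\Big(\sum_k\langle\mathbf Q\mathbf x_k,\mathbf x_k\rangle\Big)^{1/2}
+\frac{\sqrt{2\omega}}{\gamma}\|\mathbf d\|_{\ell^2}\le CR .
$$

On constant stacks, the quadratic form of $\varphi_\omega(\mathbf Q)$ is that of $S(\omega)$. Thus $\|\mathbf u\|_{\ell^2}^2\le CR^2/\Gamma_1$.

From $\Delta\mathbf w=-\gamma\mathbf d$ we also get $\|\mathbf w-\hat{\mathbf w}\|_{\ell^2}\le\gamma W\|\mathbf d\|_{\ell^2}$. Combining these two estimates with (5)–(7) and $W^2\le2+4/\Gamma_1$ gives

$$
\|\mathbf w\|_{\ell^2}^2\le C(1+\eta+1/\Gamma_1)R^2 .
$$

If $\nu>0$, the middle identity in (4) together with (5) gives the same estimate with $\nu$ in place of $\Gamma_1$. Finally,

$$
\min\Big\{\frac1\nu,\frac1{\Gamma_1}\Big\}\le\frac2{\nu+\Gamma_1},\qquad
(k+1)|\mathbf w_k|^2\le\|\mathbf w\|_{\ell^2}^2,
$$

and the bound on $K$ follows. ∎

**Lemma A.1.** *Suppose that $\mathbb R^n$ is an orthogonal sum of subspaces $V_r$ that are invariant under every $Q_i$. Suppose that on $V_r$ we have $\frac1N\sum_iQ_i\succeq g_rI\succ0$ and $Q_i\preceq\eta_rI$ for all $i$. Then*

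$$
\frac1{\Gamma_1}\le\max_r\Big\{\frac2{g_r}+\frac{\eta_r}{\sqrt{g_r}}\Big\}.
$$

*Proof.* On $V_r$ we have $S(\omega)\succeq g_rI/(1+\omega^2\eta_r^2)$. If $\omega\eta_r\le1$, this is at least $g_r/2$. Otherwise, $\omega^2I+S(\omega)$ is at least $\omega^2+g_r/(2\omega^2\eta_r^2)\ge\sqrt{g_r}/\eta_r$. ∎

**Proof of the upper bound in Theorem II.2.** Apply Lemma A.1 with a single subspace, and then Theorem II.1. If $\eta=\kappa^{1/3}$, then $1/g=\eta/\sqrt g=\kappa^{2/3}$, and $\kappa\ge1$. ∎

**Proof of Theorem III.1.** The error after one cycle is $\hat{\mathbf w}_0$. By convexity and (5),

$$
\langle\mathbf Q\hat{\mathbf x}_0,\hat{\mathbf x}_0\rangle\le\frac{R^2}{2\gamma W},\qquad
|\hat{\mathbf p}_0|^2\le\frac{\eta R^2}{2\gamma W}.
$$

The inequality in (4) gives $|\mathbf p_k-\mathbf d_k|=|\mathbf w_k-\mathbf z_k|\le|\mathbf w_k|\le R$. Hence $\gamma^{-1}\Delta(\hat{\mathbf p}-\hat{\mathbf d})_0$ has norm at most $2R/(\gamma W)$. The same bound holds for $\hat{\mathbf d}_0=(\mathbf w_0-\mathbf w_W)/(\gamma W)$.

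Since $\mathbf u_0$ is constant,

$$
\sqrt g\,|\mathbf u_0|\le\langle\mathbf Q\mathbf u_0,\mathbf u_0\rangle^{1/2}\le\frac R{\sqrt{2\gamma W}}+\frac{2\sqrt\eta\,R}{\gamma W}.
$$

Put $X=1+\eta+1/g$, so that $\gamma W\ge24X$. Then (7) gives

$$
|\hat{\mathbf w}_0|\le\Big(\frac{g^{-1/2}+\eta^{1/2}}{\sqrt{2\gamma W}}+\frac{6+2\sqrt{\eta/g}}{\gamma W}\Big)R
\le\Big(\sqrt{\frac X{\gamma W}}+\frac{6X}{\gamma W}\Big)R
\le\Big(\frac1{\sqrt{24}}+\frac14\Big)R\le\frac R2 .\qquad∎
$$

## APPENDIX B

For non-real $s\in\mathbb C$, and with $\gamma=2\rho$, define

$$
Z(s)=\frac1N\sum_{i=1}^N(sI+Q_i)(I+sQ_i)^{-1},\qquad \lambda(s)=1+\frac{\gamma s}{1-s}.
$$

The matrix $Z(s)$ is complex symmetric, so its Hermitian part is its entrywise real part. A direct calculation gives

$$
1-|\lambda(s)|^2=\frac{-2\gamma\operatorname{Re}s+\gamma(2-\gamma)|s|^2}{|1-s|^2}. \tag{9}
$$

**Lemma B.1.** *Let $\nu>-1$. Suppose that the quadratic form of $\operatorname{Re}Z(s)+\nu I$ is negative definite on a two-dimensional subspace $E\subset\mathbb R^n$. Then there is a real matrix $B$, with $x^TBx\ge\nu\|x\|^2$ for all $x$, such that for $H=(I+B)^{-1}$ the linear part of (1) has the eigenvalue $\lambda(s)$. A corresponding eigenvector has $H\bar w\ne0$.*

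*Proof.* Put $Y=Z(s)+\nu I$. Every quadratic form on $\mathbb C^2$ has a nontrivial zero, so there is $z\ne0$ in $E+\mathrm iE$ with $z^TYz=0$. By hypothesis, $\operatorname{Re}(z^*Yz)<0$. If $z$ were a complex multiple of a real vector, then $z^TYz$ and $z^*Yz$ would have the same modulus. Hence $\operatorname{Re}z$ and $\operatorname{Im}z$ form a basis of $E$.

Define a real matrix $D$ by $Dz=-Yz$ and $D=0$ on $E^\perp$. Each $x\in E$ equals $\operatorname{Re}(\beta z)$ for some $\beta\in\mathbb C$, and then

$$
x^TDx=-\tfrac12\operatorname{Re}\big(\beta^2z^TYz+|\beta|^2z^*Yz\big)\ge0 .
$$

Let $\Pi$ be the orthogonal projection onto $E$, and set

$$
B=D-D^T(I-\Pi)+\nu I .
$$

Since $D=D\Pi$, we have $x^T(B-\nu I)x=(\Pi x)^TD(\Pi x)\ge0$ for all $x\in\mathbb R^n$. Also $Bz=-Z(s)z$.

Now set

$$
x_i=(1+s)(I+sQ_i)^{-1}z,\qquad w_i=(1-s)(I-Q_i)(I+sQ_i)^{-1}z .
$$

Expanding these expressions gives

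$$
\bar w=z-Z(s)z=(I+B)z,\qquad (I+Q_i)x_i=2z-w_i,\qquad x_i-z=\frac s{1-s}\,w_i .
$$

The first identity says that $H\bar w=z\neq0$. The second says that the linear part of $F_i$ sends $2z-w_i$ to $x_i$. Thus the linear part of (1) sends $w_i$ to $w_i+\gamma(x_i-z)$, which equals $\lambda(s)w_i$ by the third. ∎

If $\nu\ge0$, the denoiser of Lemma B.1 belongs to $\mathcal D_\nu$. For any linear denoiser in $\mathcal D_\nu$, the $K$-th power of the linear part of (1) has norm at most $1/2$. So each of its eigenvalues satisfies $|\lambda|^K\le1/2$.

**Proof of the lower bound in Theorem II.1.** The denoiser $H=0$ belongs to $\mathcal D_\nu$. It gives the linear part $\mathbf I-\gamma(\mathbf I+\mathbf Q)^{-1}$, which has the eigenvalue $1-\gamma/(1+\eta)$. For $\eta\ge3$, Bernoulli's inequality then yields $K\ge(1+\eta)/4$. For $\eta<3$ this bound follows from $K\ge1$.

Next put $\delta=\nu+\Gamma_2$. We may assume $\delta\le1/64$, since otherwise $K\ge1$ again suffices. Let $\omega$ attain the minimum defining $\Gamma_2$. Let $E$ be spanned by eigenvectors of $S(\omega)$ for its two smallest eigenvalues.

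Choose $s$ with modulus $t=\sqrt\delta$ and real part $a=-4\delta$. Then $t\ge\omega$ and $|a|/t\le1/2$, so $s$ is not real. For $h\ge0$,

$$
\operatorname{Re}\frac{s+h}{1+sh}=a+\frac{h\,[\,1+t^2-2a^2+ah(1-t^2)\,]}{1+2ah+t^2h^2}.
$$

The bracket is at most $1+\delta$. The denominator is at least $(1-|a|/t)(1+t^2h^2)\ge\frac12(1+\omega^2h^2)$. Therefore

$$
\operatorname{Re}Z(s)\preceq-4\delta I+3S(\omega).
$$

On unit vectors of $E$, the form of $\operatorname{Re}Z(s)+\nu I$ is at most $-4\delta+3\lambda_2(S(\omega))+\nu\le-\delta$, so Lemma B.1 applies. Since $|1-s|\ge1$, equation (9) gives $|\lambda(s)|^2\ge1-17\delta$. Hence

$$
1-17\delta K\le(1-17\delta)^K\le\tfrac14,
$$

and so $K\ge1/(64\delta)$. ∎

**Proof of the lower bound in Theorem II.2.** The bound is trivial if $\tau>1$, so assume $\tau\le1$. A positive semidefinite matrix of order $n$ satisfies $\lambda_2\le\operatorname{tr}/(n-1)$. By (8), each nonzero eigenvalue of $Q_i$ contributes at most $1/(2\omega)$ to the trace of $\varphi_\omega(Q_i)$. Thus $\lambda_2(S(\omega))\le\tau/(2\omega)$.

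Taking $\omega=\tau^{1/3}$ gives $\Gamma_2\le\frac32\tau^{2/3}$, and Theorem II.1 completes the proof. ∎

**Proof of Theorem II.3.** Choose $s$ with modulus $t=\tau^{1/3}<1/2$ and real part $t^2$. Then $|1+sh|\ge th$ for $h\ge0$, so

$$
\Big|\frac{s+h}{1+sh}-s\Big|=\frac{|1-s^2|\,h}{|1+sh|}\le\frac2t .
$$

The left side vanishes at $h=0$. If $P$ is the average of the orthogonal projections onto the ranges of the $Q_i$, it follows that

$$
\operatorname{Re}Z(s)\preceq t^2I+(2/t)P .
$$

The trace bound gives $\lambda_2(P)\le\tau=t^3$. Hence $\operatorname{Re}Z(s)$ is at most $3t^2<\varepsilon$ on the unit vectors of some two-dimensional subspace. Apply Lemma B.1 with $\nu=-\varepsilon>-1$. By (9),

$$
|\lambda(s)|^2-1=\frac{\gamma^2t^2}{|1-s|^2}>0 .
$$

To bound $2H-I$, write $v=(I+B)x$. Then $\|x\|\le\|v\|/(1-\varepsilon)$, and

$$
\|(2H-I)v\|^2=\|v\|^2-4x^TBx\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\|v\|^2 .
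$$

For $N=1$, the map $2\mathbf F-\mathbf I$ has Lipschitz constant $\max_h|1-h|/(1+h)$, where $h$ ranges over the spectrum of $\sigma^2\nabla^2f$. This is less than $(1-\varepsilon)/(1+\varepsilon)$ when the spectrum lies in $(\varepsilon,1/\varepsilon)$. The serial iteration is then a contraction.

By (2), the distributed iteration then also has a unique fixed point, with the same $x^*$. Its error is unbounded whenever the initial error is not annihilated by a left eigenvector for $\lambda(s)$. ∎

## APPENDIX C

For $1\le r\le M$, let $V_r$ be the space of polynomials of degree at most $r-1$ that are orthogonal on the disk to all polynomials of smaller degree. It has dimension $r$. We use the following facts from [16]: $u_{r,\theta}\in V_r$, and

$$
\langle u_{r,\theta},u_{r,\theta'}\rangle=\frac{\sin r(\theta-\theta')}{r\sin(\theta-\theta')}
=\frac1r\sum_{j=0}^{r-1}e^{\mathrm i(r-1-2j)(\theta-\theta')}. \tag{10}
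$$

In particular, $A_\ell^TA_\ell$ is an orthogonal projection of rank $M$. It preserves each $V_r$ and acts there as $u_{r,\theta_\ell}u_{r,\theta_\ell}^T$.

**Lemma C.1.** *Take $q$ angles $\theta$ equally spaced modulo $\pi$. The nonzero eigenvalues of $\sum_\theta u_{r,\theta}u_{r,\theta}^T$ on $V_r$ are $q/r$ times the sizes of the nonempty residue classes modulo $q$ in $\{0,\dots,r-1\}$.*

*Proof.* These are the nonzero eigenvalues of the Gram matrix of the vectors $u_{r,\theta}$. By (10), they are also the nonzero eigenvalues of the $r\times r$ matrix with entries $r^{-1}\sum_\theta e^{2\mathrm i(j-j')\theta}$. After conjugation by a diagonal unitary matrix, this entry equals $q/r$ if $j\equiv j'\pmod q$, and zero otherwise. ∎

Put $b=\sigma^2N_\theta$. Applied to all $N_\theta\ge M$ views, the lemma shows that

$$
\frac1N\sum_iQ_i=g_rI\quad\text{on }V_r,\qquad g_r=\frac br. \tag{11}
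$$

Every $Q_i$ has norm $N\sigma^2|J_i|$, which is attained on the constant images. Hence $\eta\ge b$ for every partition, with equality when the subsets have equal size. In that case $\kappa=b/(b/M)=M$.

**Proof of Theorem IV.1(a).** By (11), $\Gamma_2\le\lambda_2(S(0))=b/M$. Theorem II.1 therefore gives

$$
K\ge c(b+M/b)\ge c\sqrt M. \tag{12}
$$

The average rank of the $Q_i$ is at most $qM$, and $n-1\ge M^2/2$. So $\tau\le2q/M$, and Theorem II.2 gives $K\ge c(M/q)^{2/3}$. ∎

**Proof of Theorem IV.1(b).** Each interleaved subset is equally spaced modulo $\pi$, so Lemma C.1 applies to each node.

If $r\le q$, all residue classes have size one. We may then take $\eta_r=b/r$, which gives $\eta_r/\sqrt{g_r}\le\sqrt b\le1+b$.

If $r>q$, the classes have size at most $2r/q$. We may then take $\eta_r=2N\sigma^2=2b/q$, which gives $\eta_r/\sqrt{g_r}\le2\sqrt{bM}/q$.

By Lemma A.1 and Theorem II.1,

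$$
K\le C\Big(1+b+\frac Mb+\frac{\sqrt{bM}}q\Big).
$$

For $q\ge M^{1/4}$, take $b=\sqrt M$, so that every term is at most $\sqrt M$. Otherwise take $b=(Mq^2)^{1/3}\le\sqrt M$, so that the last two terms both equal $(M/q)^{2/3}$. ∎

**Proof of Theorem IV.1(c).** On $V_r$ we have $Q_i\preceq bI$, and also $Q_i\preceq(Nb/r)I$ by (11). We may take $\eta_r$ to be the geometric mean $b\sqrt{N/r}$ of these two bounds. Then $\eta_r/\sqrt{g_r}=\sqrt{bN}$, and

$$
K\le C\big(1+b+M/b+\sqrt{bN}\big).
$$

Take $b=\min\{\sqrt M,(M^2/N)^{1/3}\}$. ∎

**Proof of Theorem IV.1(d).** By (12), it remains to prove $K\ge c(MN/\ln M)^{1/3}$. We may assume $b\le M$, since otherwise $K\ge cM$. The plan is to construct images that are almost invisible to every node but one.

Let $r$ be either of the two smallest integers with $r-1\ge2N\ln M$. The hypothesis on $N$ forces $N\ln M\ge3$, so

$$
r\le2N\ln M+3\le3N\ln M\le M .
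$$

Write $u_\ell=u_{r,\theta_\ell}$, and $P_z(\theta)=\langle z,u_{r,\theta}\rangle$ for $z\in V_r$. By (11),

$$
z=\frac r{N_\theta}\sum_\ell P_z(\theta_\ell)u_\ell,\qquad
\|z\|^2=\frac r{N_\theta}\sum_\ell P_z(\theta_\ell)^2. \tag{13}
$$

By (10) and (13), the map $z\mapsto P_z$ is injective into the real trigonometric polynomials with frequencies $r-1,r-3,\dots,1-r$. Both spaces have dimension $r$, so the map is a bijection.

Let $\theta_c$ be the midpoint of the angles in $J_1$, and put $\alpha=\pi/(2N)$. With $T_{r-1}$ the Chebyshev polynomial of the first kind, choose $z\in V_r$ such that

$$
P_z(\theta)=T_{r-1}\Big(\frac{\cos(\theta-\theta_c)}{\cos\alpha}\Big).
$$

Each view outside $J_1$ is at distance at least $\alpha$ from $\theta_c$ modulo $\pi$. Hence

$$
|P_z(\theta_\ell)|\le1\qquad\text{for }\ell\notin J_1. \tag{14}
$$

On the other hand, $1/\cos\alpha\ge\cosh\alpha$ and $(r-1)\alpha\ge\pi\ln M$. Therefore

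$$
\|z\|\ge P_z(\theta_c)\ge\cosh((r-1)\alpha)\ge M^3/2 .
$$

We now estimate $z^TS(\omega)z$ for $\omega>0$. For $i\ne1$, equations (8) and (14) give

$$
z^T\varphi_\omega(Q_i)z\le z^TQ_iz\le N\sigma^2q=b .
$$

For the first node, split the first sum in (13) as $z=z'+z''$, where $z'$ collects the terms with $\ell\in J_1$.

By (11), the matrix whose columns are all the $u_\ell$ has squared norm $N_\theta/r$. Together with (14), this gives $\|z''\|^2\le r$. Hence $z''^T\varphi_\omega(Q_1)z''\le br$.

Let $U$ be the matrix with columns $u_\ell$ for $\ell\in J_1$. Then $Q_1=N\sigma^2UU^T$ on $V_r$. By (13), $z'=Uv$ with $\|v\|^2\le r\|z\|^2/N_\theta$. The middle bound in (8) gives $\|U^T\varphi_\omega(Q_1)U\|\le1/(N\sigma^2\omega^2)$. Therefore

$$
z'^T\varphi_\omega(Q_1)z'\le\frac{r\|z\|^2}{Nb\,\omega^2}.
$$

Adding the contributions of all nodes, and using $N\ge2$ and $r,b\le M$, we obtain

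$$
\frac{z^TS(\omega)z}{\|z\|^2}
\le\frac{2r}{N^2b\,\omega^2}+\frac{b+2br/N}{\|z\|^2}
\le\frac{6\ln M}{Nb\,\omega^2}+\frac8{M^4}.
$$

The two choices of $r$ give vectors in orthogonal invariant subspaces of $S(\omega)$. So the right side is an upper bound for $\lambda_2(S(\omega))$.

Take $\omega^4=\ln M/(Nb)$, and note that $\omega^2\ge1/M\ge8/M^4$. If $\omega\le1$, then $\Gamma_2\le8\omega^2$, and Theorem II.1 gives

$$
K\ge c\sqrt{Nb/\ln M}.
$$

If $\omega>1$, the same inequality follows from $K\ge1$. Combining it with $K\ge cM/b$ from (12), we conclude that

$$
K^3\ge c\cdot\frac Mb\cdot\frac{Nb}{\ln M}=c\,\frac{MN}{\ln M}.\qquad∎
$$
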